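# A short convergence proof, under corrected hypotheses, for an inertial shrinking projection algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Ngwepe, Jolaoso, Aphane and Adiele for split variational inclusion and fixed point problems in $p$-uniformly convex and uniformly smooth Banach spaces. The printed theorem is false without three conditions that its proof uses: the initial set contains the solutions, the averaging weights do not degenerate, and the resolvent in the second space satisfies the inequality of a metric resolvent. We give a counterexample for each omission and prove the theorem under these conditions, for a larger range of step sizes. A single inequality shows both that the algorithm is well defined and that its limit is a solution.

**Keywords:** Bregman distance, three-point identity, shrinking projection, split inclusion problem, inertial algorithm

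**MSC 2020:** 47J25, 47H05, 65J15

## 1 Introduction

Fix $2\le p<\infty$ and $q=p/(p-1)$. Throughout, $E_1$ and $E_2$ are real Banach spaces, both $p$-uniformly convex and uniformly smooth. Given maximal monotone operators $B_i:E_i\to2^{E_i^*}$ and a bounded linear operator $A:E_1\to E_2$, the split variational inclusion problem asks for a point of
$$\Gamma=\{u\in E_1: 0\in B_1u,\ 0\in B_2(Au)\}.$$
When the $B_i$ are normal cones, this is the split feasibility problem. We also require the point to be fixed by a mapping $T:E_1\to E_1$, and write $\mathrm{Sol}=\Gamma\cap F(T)$.

In Hilbert spaces, Byrne et al. [1] proved that the iteration
$$x_{n+1}=(I+\lambda B_1)^{-1}\big(x_n-\mu A^*(I-(I+\lambda B_2)^{-1})Ax_n\big),\qquad 0<\mu<2/\|A\|^2,$$
converges weakly when $\Gamma\neq\emptyset$. Takahashi et al. [2] obtained strong convergence for fixed point problems by projecting the starting point onto shrinking sets:
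$$C_{n+1}=\{u\in C_n:\|u-z_n\|\le\|u-x_n\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0,$$
where $z_n$ is a Mann step from $x_n$. Kimura and Takahashi [3] treated this method in Banach spaces. Inertial versions for split fixed point problems in $p$-uniformly convex spaces were studied by Zhou et al. [4] and Taiwo et al. [5]. Ngwepe et al. [6] then proposed Algorithm 3.1 below, and their Theorem 4.1 asserts that it converges strongly to the Bregman projection $\Pi_{\mathrm{Sol}}x_0$.

The shortest related arguments we know are those of Bauschke et al. [7] and, with inertia, Uba [8]. They show that the projections form a Cauchy sequence, and we borrow that step. They assume, however, that the map $w_n\mapsto z_n$ defining the half-spaces has suitable quasi-nonexpansiveness and closedness properties. For the composite map in [6], verifying these properties is the main task. Our contributions are as follows.

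- (i) We obtain both properties from one inequality, (9). It replaces the boundedness lemma and the five-part chain of limits in [6, Lemmas 3.4 and 3.5]. No result of [6] is used.
- (ii) We show that the printed theorem needs correction. We prove it under conditions (H1)–(H3) of Section 3, each of which the original proof uses in the same or a stronger form.
- (iii) We remove the assumption $\liminf\beta_n>0$ and allow the step size to reach the upper end of its interval.

Section 2 collects the tools. Section 3 states the algorithm and proves (9), and Section 4 proves convergence. The counterexamples are in Section 5, followed by a comparison with [6] and a conclusion.

## 2 Preliminaries

Let $E$ be $E_1$ or $E_2$. In either space, $J$ denotes the duality mapping $J_p^E$, that is, the derivative of $\|\cdot\|^p/p$. It satisfies $\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q$. The Bregman distance is
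$$\Delta(u,x)=\tfrac1p\|u\|^p-\langle Jx,u\rangle+\tfrac1q\|Jx\|^q\ \ge 0. \tag{1}$$
We use the following standard facts; see [9–11].

- (F1) The mapping $J:E\to E^*$ is a homeomorphism for the norm topologies, with inverse $J_q^{E^*}$. In particular, $\Delta$ is jointly continuous.
- (F2) The dual $E_1^*$ is $q$-uniformly smooth, so there is $\kappa>0$ such that
$$\|Jx-\eta\|^q\le\|Jx\|^q-q\langle\eta,x\rangle+\kappa\|\eta\|^q\qquad(x\in E_1,\ \eta\in E_1^*). \tag{2}$$
This is the constant called $C_q$ in the step size rule of [6].
- (F3) Let $B:E\to2^{E^*}$ be maximal monotone and $\lambda>0$. The graph of $B$ is norm closed. For each $x\in E$, each of the inclusions
$$Jx-Jz\in\lambda Bz,\qquad\qquad J(x-z)\in\lambda Bz$$
has exactly one solution $z$. The first defines the *Bregman resolvent* $\mathrm{Res}^{\lambda B}_p$ and the second the *metric resolvent*. They coincide when $E$ is a Hilbert space and $p=2$.
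- (F4) Write $\Pi_Kx$ for the minimizer of $\Delta(\cdot,x)$ over $K$, when there is exactly one. This is the case if $K$ is nonempty, closed and convex.

**Definition 2.1.** A mapping $T:E_1\to E_1$ with $F(T)\ne\emptyset$ is *Bregman weak relatively nonexpansive* if

1. $\Delta(u,Tx)\le\Delta(u,x)$ for all $u\in F(T)$ and $x\in E_1$;
2. $s_n\to s$ and $Ts_n\to s$ in norm imply $Ts=s$.

The next two lemmas are known, and we include their proofs. Lemma 2.2(a) is the bias–variance decomposition of statistics; see Pfau [12] and the references there.

**Lemma 2.2.**

(a) *If $Jz=\sum_i\alpha_iJs_i$ is a finite convex combination, then for every $u$,*
$$\Delta(u,z)+\sum_i\alpha_i\Delta(z,s_i)=\sum_i\alpha_i\Delta(u,s_i).$$

(b) *Suppose that $z=\mathrm{Res}_p^{\lambda B}x$ and $0\in Bu$, or that $z=\Pi_Kx$ and $u\in K$ with $K$ closed and convex. Then*
$$\Delta(u,z)+\Delta(z,x)\le\Delta(u,x).$$

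**Proof.** Expanding (1) gives the three-point identity [13]
$$\Delta(u,x)=\Delta(u,z)+\Delta(z,x)+\langle Jx-Jz,z-u\rangle. \tag{3}$$
For (a), put $x=s_i$ and average: the last term averages to zero. In (b) the last term is nonnegative, by monotonicity of $B$ or by the first-order condition for a minimum over $K$. $\square$

**Lemma 2.3.** *Let $u,w,t\in E_1$ and $Jt=Jw-\eta$. Then*
$$\Delta(u,t)\le\Delta(u,w)-\langle\eta,w-u\rangle+\tfrac\kappa q\|\eta\|^q. \tag{4}$$
*Moreover, there is $\tau>0$ such that*
$$\tau\|u-w\|^p\le\Delta(u,w)\qquad(u,w\in E_1). \tag{5}$$

**Proof.** Inserting (2) in (1) gives (4). Taking $\eta=sJ(w-u)$ and using $\Delta(u,t)\ge0$ gives (5) with $\tau=s-\kappa s^q/q$, which is positive for small $s>0$. $\square$

## 3 Main results

The following is the iteration of [6], with names given to three intermediate quantities $r_n,g_n,t_n$. In [6], $R$ is the Bregman resolvent; we allow either kind.

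**Algorithm 3.1.** Let $T:E_1\to E_1$ be Bregman weak relatively nonexpansive, let $\lambda>0$, and let $R$ be the Bregman or the metric resolvent of $\lambda B_2$. Take a closed convex set $C_1=C\subset E_1$, points $x_0,x_1\in E_1$, a bounded real sequence $\{\theta_n\}$, and weights $\beta_n,\delta_n\in[0,1]$. For $n\ge1$, define
$$
\begin{cases}
Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\\
r_n=Aw_n-RAw_n,\qquad g_n=A^*Jr_n,\\
Jt_n=Jw_n-\mu_ng_n,\qquad y_n=\mathrm{Res}_p^{\lambda B_1}t_n,\\
Jz_n=\beta_nJw_n+(1-\beta_n)\big(\delta_nJy_n+(1-\delta_n)JTy_n\big),\\
C_{n+1}=\{u\in C_n:\Delta(u,z_n)\le\Delta(u,w_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases} \tag{6}
$$
If $r_n=0$, the step size $\mu_n\ge0$ is arbitrary. Otherwise $\mu_n>0$ is chosen so that, for a fixed small $\varepsilon>0$,
$$\varepsilon\le\mu_n^{q-1}\le\frac{q\|r_n\|^p}{\kappa\|g_n\|^q}. \tag{7}$$

After renaming $\varepsilon$, rule (7) includes both step size rules (30) and (41) of [6]. Our hypotheses are these.

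- **(H1)** The set $S=\mathrm{Sol}\cap C$ is nonempty.
- **(H2)** The numbers $\gamma_n=(1-\beta_n)\min\{\delta_n,1-\delta_n\}$ do not tend to $0$.
- **(H3)** $\langle J(a-Ra),Ra-b\rangle\ge0$ for all $a\in E_2$ and $b\in B_2^{-1}(0)$.

Each is used in [6]. Lemma 3.3 there takes $\emptyset\ne\mathrm{Sol}\subset C$ for granted. The argument (50)–(53) there needs $\liminf\gamma_n>0$, once the factor $1-\beta_n$ missing from (50) is restored. Under the assumption $\liminf\delta_n>0$ of [6], condition (H2) excludes only the case $(1-\beta_n)(1-\delta_n)\to0$.

Condition (H3) is inequality (23) of [6], quoted there as a general property of resolvents. It always holds for the metric resolvent, by monotonicity of $B_2$ (compare [14]), but it can fail for the Bregman resolvent.

**Lemma 3.2.** *Assume (H1) and (H3), and suppose that $w_n$ has been constructed. Then*
$$\|r_n\|^p\le\langle g_n,w_n-u\rangle\qquad(u\in S), \tag{8}$$
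*and a step size can be chosen whenever $\varepsilon\kappa\|A\|^q\le q$.*

**Proof.** We have $\langle g_n,w_n-u\rangle=\|r_n\|^p+\langle Jr_n,RAw_n-Au\rangle$, so (H3) gives (8). If $r_n\ne0$, it follows that $0<\|g_n\|^q\le\|A\|^q\|r_n\|^p$. The upper bound in (7) is therefore defined and at least $\varepsilon$. $\square$

**Lemma 3.3.** *Under (H1) and (H3), the algorithm is well defined, and every $C_n$ is closed, convex and contains $S$. For all $u\in S$ and $n\ge1$,*
$$\gamma_n\big[\Delta(z_n,y_n)+\Delta(z_n,Ty_n)+\Delta(y_n,t_n)\big]\le\Delta(u,w_n)-\Delta(u,z_n). \tag{9}$$

**Proof.** Suppose that the construction has reached $x_n$ and that $C_n\supset S$ is closed and convex, as holds for $n=1$. Let $u\in S$. By (7) and (8),
$$\tfrac\kappa q\|\mu_ng_n\|^q\le\mu_n\|r_n\|^p\le\langle\mu_ng_n,w_n-u\rangle.$$
Hence Lemma 2.2(b) and (4) give
$$\Delta(u,y_n)+\Delta(y_n,t_n)\le\Delta(u,t_n)\le\Delta(u,w_n). \tag{10}$$
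In $Jz_n$, the weights of $Jy_n$ and $JTy_n$ are both at least $\gamma_n$. Lemma 2.2(a), the inequality $\Delta(u,Ty_n)\le\Delta(u,y_n)$, and then (10) yield
$$
\begin{aligned}
\Delta(u,z_n)+\gamma_n\big[\Delta(z_n,y_n)+\Delta(z_n,Ty_n)\big]
&\le\beta_n\Delta(u,w_n)+(1-\beta_n)\Delta(u,y_n)\\
&\le\Delta(u,w_n)-(1-\beta_n)\Delta(y_n,t_n).
\end{aligned}
$$
Since $1-\beta_n\ge\gamma_n$, this proves (9), and in particular $S\subset C_{n+1}$. By (1), the function $\Delta(\cdot,z_n)-\Delta(\cdot,w_n)$ is continuous and affine. Thus $C_{n+1}$ is closed and convex, and $x_{n+1}$ exists. $\square$

## 4 Strong convergence of Algorithm 3.1

**Theorem 4.1.** *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, and assume (H1)–(H3). Then the iterates $x_n$ of Algorithm 3.1 converge in norm to $\Pi_Sx_0$. In particular, if $\mathrm{Sol}\subset C$, then $x_n\to\Pi_{\mathrm{Sol}}x_0$.*

**Proof.** *Step 1: $x_n$, $w_n$ and $z_n$ have a common limit.* Put $d_n=\Delta(x_n,x_0)$. For $n\ge2$, Lemma 2.2(b) gives
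$$\Delta(u,x_n)+d_n\le\Delta(u,x_0)\qquad(u\in C_n). \tag{11}$$
Taking $u\in S$ shows that $\{d_n\}$ is bounded. Taking $u=x_m$ with $m\ge n$ gives $\tau\|x_m-x_n\|^p\le d_m-d_n$. So $\{d_n\}_{n\geq2}$ is nondecreasing and convergent, and $\{x_n\}$ is Cauchy. Its limit $v$ lies in every $C_n$, because these sets are closed and nested.

Since $\{\theta_n\}$ is bounded, (F1) gives $w_n\to v$. Since $v\in C_{n+1}$,
$$\tau\|v-z_n\|^p\le\Delta(v,z_n)\le\Delta(v,w_n)\to0,$$
so $z_n\to v$.

*Step 2: $v\in S$.* Fix $u\in S$. By Step 1, the right side of (9) tends to $0$. By (H2), there is a subsequence on which $\gamma_n$ is bounded away from $0$, and all limits in this step are taken along it. From (9) and (5),
$$y_n\to v,\qquad Ty_n\to v,\qquad t_n\to v.$$
The first two limits give $Tv=v$. Next, $Jt_n-Jy_n$ lies in $\lambda B_1y_n$ and tends to $0$, so $0\in B_1v$ by closedness of the graph. Finally, (7), (8) and $(p-1)(q-1)=1$ give
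$$\varepsilon^{p-1}\|r_n\|^p\le\mu_n\|r_n\|^p\le\langle Jw_n-Jt_n,w_n-u\rangle\to0, \tag{12}$$
so $RAw_n\to Av$. Depending on the resolvent used, $\lambda B_2(RAw_n)$ contains $JAw_n-JRAw_n$ or $Jr_n$. Both tend to $0$, and hence $0\in B_2(Av)$. As $v\in C$, we have $v\in S$.

*Step 3: $v=\Pi_Sx_0$.* Letting $n\to\infty$ in (11) gives $\Delta(u,v)+\Delta(v,x_0)\le\Delta(u,x_0)$ for every $u\in S$. By (5), $v$ is the unique minimizer of $\Delta(\cdot,x_0)$ over $S$. $\square$

In the following two cases (H3) holds automatically.

**Corollary 4.2.** *Let $R$ be the metric resolvent, and assume $\emptyset\ne\mathrm{Sol}\subset C$ and (H2). Then $x_n\to\Pi_{\mathrm{Sol}}x_0$.*

**Corollary 4.3.** *Let $E_1,E_2$ be Hilbert spaces, $p=2$ and $R=(I+\lambda B_2)^{-1}$. Assume $\emptyset\ne\mathrm{Sol}\subset C$ and (H2), and let*
$$\varepsilon\le\mu_n\le2\|r_n\|^2/\|A^*r_n\|^2\quad\text{whenever }r_n\ne0.$$
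*Then $x_n$ converges in norm to the point of $\mathrm{Sol}$ nearest to $x_0$.*

**Proof.** Here $J=I$, the two resolvents coincide, and (2) holds with $\kappa=1$. $\square$

## 5 Illustrations

Each example satisfies all the hypotheses printed in [6, Algorithm 3.1], with $R$ the Bregman resolvent. In none of them does $x_n$ converge to $\Pi_{\mathrm{Sol}}x_0$. Unless stated otherwise, $E_1=C=\mathbb R$, $B_1=0$, $T=I$, $\lambda=1$, $\theta_n=0$, $\beta_n=\delta_n=\frac12$ and $x_0=x_1=1$.

**Example 5.1 (the initial set).** Take $p=2$, $E_2=\mathbb R$, $A=I$, $B_2=0$ and $C=[2,3]$. Then $\mathrm{Sol}=\mathbb R$ and $\Pi_{\mathrm{Sol}}x_0=1$, whereas $x_n=2=\Pi_Sx_0$ for $n\ge2$.

**Example 5.2 (the weights).** Take $p=2$, $E_2=\mathbb R$, $A=I$, $B_2=0$ and $T=0$. Then $\mathrm{Sol}=\{0\}$, and (H1) and (H3) hold. With $c_n=(1-\beta_n)(1-\delta_n)$, induction gives
$$y_n=w_n=x_n>0,\qquad z_n=(1-c_n)x_n,\qquad C_{n+1}=\big(-\infty,(1-\tfrac{c_n}2)x_n\big].$$
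Thus $x_{n+1}=\prod_{k\le n}(1-c_k/2)$. If one of $\beta_n,\delta_n$ equals $\frac12$ and the other equals $1-2^{-n}$, then $\sum c_n<\infty$ and the limit is positive.

**Example 5.3 (the resolvent).** Take $p=3$ and $E_2=(\mathbb R^2,\|\cdot\|_3)$, where $J(s_1,s_2)=(s_1|s_1|,s_2|s_2|)$. Put
$$a=(7,2),\qquad b=(6,4),\qquad d=Ja-Jb=(13,-12),$$
and define $As=sa$ and $B_2y=\frac1{30}\langle d,y\rangle d$. The operator $B_2$ is linear, continuous and monotone, hence maximal monotone. Since $\langle d,a\rangle=67\ne0$, we have $\mathrm{Sol}=\{0\}$, and (H1) and (H2) hold.

Since $\langle d,b\rangle=30$, we have $Jb+B_2b=Ja$, that is, $Ra=b$. Therefore
$$w_1=1,\qquad r_1=(1,-2),\qquad g_1=\langle(1,-4),(7,2)\rangle=-1.$$
For every $\mu_1>0$ this gives $Jz_1=1+\mu_1/2$, so $z_1>1$ and $\Delta(0,z_1)>\Delta(0,w_1)$. Hence $0\notin C_2$. All later iterates, as long as they are defined, lie in the closed set $C_2$, so they cannot converge to $0$.

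## 6 Discussion

- (i) In [6], the average $z_n$ is estimated twice: first by convexity, to keep the solutions in $C_n$, and then by a uniform convexity inequality with a gauge function, to control $y_n-Ty_n$. Lemma 2.2(a) computes the loss in the convexity estimate exactly and so does both jobs. Because the limit $v$ is found first, ordinary continuity of $J$ and $J^{-1}$ suffices, and no auxiliary sequence has to be proved bounded.
- (ii) In [6], the limit $r_n\to0$ is derived from a margin below the upper step size bound. We instead keep the resolvent term $\Delta(y_n,t_n)$ in (10). It gives $r_n\to0$ through (12) with no margin. It also gives $0\in B_1v$, which the proof in [6] does not check.
- (iii) Uniform smoothness is the standing assumption of [6] and is used in its proof, although the abstract and Algorithm 3.1 there say only "smooth". We make no claim for spaces that are merely smooth.

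## 7 Conclusion

In $p$-uniformly convex and uniformly smooth spaces, and under (H1)–(H3), strong convergence of the algorithm of [6] follows from inequality (9) and the usual Cauchy argument for nested projections. The limit is $\Pi_{\mathrm{Sol}\cap C}\,x_0$. Neither (H2) nor (H3) can simply be omitted, and choosing the metric resolvent in the second space always secures (H3).
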